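\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of the Instance-Dependent Bound\\ for Optimistic PAC Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BPI-UCRL is an optimistic algorithm that identifies a near-optimal policy in an episodic tabular MDP. \citet{TAK23} bounded its sample complexity in terms of conditional return gaps and minimal visitation probabilities. We give a short proof of their theorem, for the same algorithm and threshold, using only Hoeffding's inequality and Bellman's optimality principle. Each state-action-stage triplet receives a fixed quota of visits. Until the algorithm stops, its policy can reach a triplet that is below its quota, so a single weighted visit count, bounded from above, grows by at least one per episode in expectation. The proof needs no ``target trick'', pseudo-counts, KL deviation inequality or implicit inequality for the stopping time. It also gives smaller constants and logarithmic terms. A change of weights further lowers the horizon factor from $H^4$ to $H^3$.
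\end{abstract}

\section{Introduction}

We consider an episodic Markov decision process (MDP) with a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, horizon $H$ and initial state $s_1$. We write $x=(s,a,h)$ for a state-action-stage \emph{triplet}. A visit to $x$ produces a reward in $[0,1]$ with mean $r(x)$ and a next state with law $p(x)$, which we regard as a vector indexed by $\cS$. Policies $\pi=(\pi_h)_{h\in[H]}$ are deterministic. For any real function $f$ on triplets, let
\[
V_h^\pi[f](s):=\bE^\pi\Big[\sum_{\ell=h}^H f(s_\ell,a_\ell,\ell)\Big]
\]
be the expected total of $f$ when $\pi$ is started from state $s$ at stage $h$. It is linear and non-decreasing in $f$. The value of $\pi$ is $V^\pi:=V^\pi[r]$ and the optimal value is $V^\star:=\max_\pi V^\pi$. Relations written without $(s,h)$ hold at every state and stage. We use Bellman's optimality principle in the following form \citep[Chapter 4]{Puterman94}: if
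\begin{equation}\label{eq:bellman}
Q(x)=f(x)+p(x)^\top V_{h+1},\qquad V_h(s)=\max_a Q(s,a,h),\qquad V_{H+1}=0,
\end{equation}
then $V=\max_\pi V^\pi[f]$, and every policy that is greedy for $Q$ attains this maximum.

In PAC reinforcement learning \citep{Fiechter94}, an agent who does not know $r$ and $p$ plays a policy $\pi^t$ in each episode $t=1,2,\dots$. After a number $\tau$ of episodes of its own choosing, called the sample complexity, it returns a policy $\widehat\pi$. Given $\varepsilon>0$ and $\delta\in(0,1)$, this policy must satisfy $V_1^{\widehat\pi}(s_1)\ge V_1^\star(s_1)-\varepsilon$ with probability at least $1-\delta$.

The worst-case complexity of this problem is $SAH^3\log(1/\delta)/\varepsilon^2$, up to logarithmic and lower-order terms \citep{Menard21,Domingues21}. Guarantees that adapt to the instance have mostly been obtained by algorithms that plan their exploration and eliminate actions or policies \citep{WSJ22,TAK22}; see \citet{ATK23} for a review and a lower bound. \citet{TAK23} showed that optimism alone also yields such a guarantee, by analyzing the BPI-UCRL algorithm of \citet{Kaufmann21}. We know of no other proof of their result. The recent analysis of a variant of BPI-UCRL by \citet{Jonsson26} concerns the worst case.

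The proof of \citet{TAK23} attributes each episode to a ``targeted'' triplet, one with the largest bonus among those that the current policy can reach. It bounds how often each triplet is targeted by summing its bonuses over time, once against its gap and once against $\varepsilon$. This gives an implicit inequality for $\tau$, which is then solved. The argument has eight lemmas. It also imports two time-uniform deviation inequalities \citep{Jonsson20}, two results on pseudo-counts \citep{Dann17,Kaufmann21}, and the correctness proof of \citet{Kaufmann21}.

\paragraph{Contributions}
We give a shorter, self-contained proof of a slightly stronger statement (Theorem~\ref{th:main}). It rests on three observations.
\begin{enumerate}
\item The two confidence bounds of BPI-UCRL are optimal value functions for the \emph{true} transitions and perturbed rewards. One chain of inequalities thus replaces the separate inductions for the validity of the bounds, the error of the played policy and the width of the confidence interval. The same chain proves correctness.
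\item Each triplet has a deterministic quota of visits, and the algorithm stops once all the triplets that its current policy can reach have met their quotas. The gaps and $\varepsilon$ are handled together.
\item If each visit within the quota is weighted by an inverse minimal visitation probability, then the total weight is bounded, while its expected increase is at least one in each episode before stopping. This bounds $\tau$ explicitly, without attributing episodes to triplets.
\end{enumerate}
As a by-product, other weights replace the factor $H^4$ of the bound by $16H^3$ (Theorem~\ref{th:horizon}).

\section{The BPI-UCRL Algorithm}\label{sec:algo}

We recall the algorithm in the form studied by \citet{TAK23}. After $t\ge0$ episodes, let $n^t(x)$ be the number of visits to $x=(s,a,h)$, and let $\widehat r^t(x)$ and $\widehat p^t(x)$ be the empirical mean reward and next-state distribution at $x$. With $L:=\log(3SAH/\delta)>1$, the threshold is $\beta(n):=(\sqrt{\beta^r(n)}+\sqrt{2\beta^p(n)})^2$, where\footnote{The formula for $\beta^p$ presupposes $S\ge2$, which we assume. The case $S=1$, with $\beta^p:=L$, is covered in Appendix~\ref{app:good}.}
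\[
\beta^r(n):=\tfrac12\big(L+\log(e(1+n))\big),\qquad
\beta^p(n):=L+(S-1)\log\Big(e\Big(1+\frac{n}{S-1}\Big)\Big).
\]
The bonus is
\[
b^t(x):=(H-h+1)\min\Big\{\sqrt{\beta(n^t(x))/n^t(x)},\,1\Big\}.
\]
If $n^t(x)=0$, then $b^t(x)=H-h+1$, and the estimates are an arbitrary number in $[0,1]$ and an arbitrary distribution. Starting from $\overline V^t_{H+1}=\underline V^t_{H+1}=0$, the algorithm computes
\begin{align*}
\overline Q^t(x)&:=\min\big\{H-h+1,\ \widehat r^t(x)+\widehat p^t(x)^\top\overline V^t_{h+1}+b^t(x)\big\},&
\overline V^t_h(s)&:=\max_a\overline Q^t(s,a,h),\\
\underline Q^t(x)&:=\max\big\{0,\ \widehat r^t(x)+\widehat p^t(x)^\top\underline V^t_{h+1}-b^t(x)\big\},&
\underline V^t_h(s)&:=\max_a\underline Q^t(s,a,h).
\end{align*}
By construction, $\overline V^t_h$ and $\underline V^t_h$ take values in $[0,H-h+1]$. The algorithm has three components.
\begin{itemize}
\item \textbf{Sampling:} episode $t+1$ is played with a policy $\pi^{t+1}$ that is greedy for $\overline Q^t$.
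\item \textbf{Stopping:} $\tau$ is the first $t\ge0$ such that $\overline V_1^t(s_1)-\underline V_1^t(s_1)\le\varepsilon$.
\item \textbf{Recommendation:} the output is $\widehat\pi^\tau$, where $\widehat\pi^t$ is greedy for $\underline Q^t$.
\end{itemize}
For the analysis we let sampling continue after $\tau$, and we denote by $\cF_t$ the history up to and including the choice of $\pi^{t+1}$. We assume $\varepsilon\le H$, since otherwise $\tau=0$ and every policy is $\varepsilon$-optimal.

Only two properties of the threshold will matter:
\begin{equation}\label{eq:beta}
\beta(n)\ge L+S-1+\log(1+n)
\qquad\text{and}\qquad
\beta(n)+1\le 5L+4S\log(e(1+n)).
\end{equation}
The first follows from $\beta\ge\beta^p$ and $(1+\frac n{S-1})^{S-1}\ge1+n$. The second follows from $\beta\le2\beta^r+4\beta^p\le5L+(4S-3)\log(e(1+n))$.

\section{A Short Instance-dependent Analysis of BPI-UCRL}\label{sec:analysis}

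We first recall the quantities in the bound. A policy \emph{reaches} a triplet, or a state-stage pair, if it visits it with positive probability when started from $s_1$. Let $p^\pi(x)$ be the probability that $\pi$ visits $x$, and let $\cX$ be the set of triplets reached by some policy. Set
\[
\Gamma(\pi):=\max_{(s,\ell)\text{ reached by }\pi}\big(V_\ell^\star(s)-V_\ell^\pi(s)\big).
\]
The \emph{conditional return gap} and the \emph{minimal visitation probability} of $x\in\cX$ \citep{TAK23} are
\[
\widetilde\Delta(x):=\min_{\pi:\,p^\pi(x)>0}\Gamma(\pi),
\qquad
p^{\min}(x):=\min_{\pi:\,p^\pi(x)>0}p^\pi(x).
\]
We write $g(x):=\max\{\widetilde\Delta(x),\varepsilon\}\le H$ and $p_{\min}:=\min_{x\in\cX}p^{\min}(x)$.

\begin{theorem}\label{th:main}
With probability at least $1-\delta$, the output of BPI-UCRL satisfies $V_1^{\widehat\pi^\tau}(s_1)\ge V_1^\star(s_1)-\varepsilon$, and
\begin{equation}\label{eq:main}
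\tau\le H^4\sum_{x\in\cX}\frac{480L+384S\log\big(128SH^4/g(x)^2\big)}{p^{\min}(x)\,g(x)^2}.
\end{equation}
\end{theorem}

\paragraph{Comparison to \citet{TAK23}}
The main theorem of that paper, as stated in its July 2022 arXiv version, is the same statement with \eqref{eq:main} replaced by
\begin{equation}\label{eq:original}
\tau\le H^4\sum_{x\in\cX}\frac{720L+1729S\log\big(1152S^2AH^5L/(p_{\min}\varepsilon^2)\big)}{p^{\min}(x)\,g(x)^2}.
\end{equation}
(Their sum runs over all triplets, with the unreachable ones contributing zero.) Since $g(x)\ge\varepsilon$, $p_{\min}\le1$ and $L>1$, each term of \eqref{eq:main} is at most the corresponding term of \eqref{eq:original}. So Theorem~\ref{th:main} implies their theorem, constants included. It also removes the terms in $\log(1/p_{\min})$ and $\log\log(1/\delta)$.

\paragraph{Origin of the ingredients}
We keep from \citet{TAK23} the insight that $\Gamma(\pi^{t+1})$ is controlled by the bonuses of the triplets that $\pi^{t+1}$ reaches. The reward perturbations below are the \emph{surpluses} of \citet{SJ19}, whose pessimistic counterpart appears in \citet{Huang22}. Declaring a triplet known after a fixed number of visits goes back to E$^3$ and R-max \citep{KS02,BT02}, and gap-dependent quotas are familiar from the analysis of UCB \citep{Auer02}. Lemma~\ref{lem:good} uses the union bound of \citet{Weissman03}. Lemma~\ref{lem:drift} is a standard drift bound in the spirit of \citet{Hajek82}, and a similar exponential-moment argument underlies the pseudo-count inequality of \citet{Dann17}. Our contribution is to combine these tools through Lemma~\ref{lem:stop} and a single weighted count.

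\subsection{Proof of Theorem~\ref{th:main}}

Lemmas~\ref{lem:good} and~\ref{lem:drift} are routine, and their short proofs are in Appendix~\ref{app:analysis}. Everything else is proved here.

\begin{lemma}\label{lem:good}
Let $\cE$ be the event that, for all $t\ge0$, all $x=(s,a,h)$ and all $v\in[0,H-h]^{\cS}$,
\[
\big|\widehat r^t(x)+\widehat p^t(x)^\top v-r(x)-p(x)^\top v\big|\le b^t(x).
\]
Then $\bP(\cE)\ge1-2\delta/3$.
\end{lemma}

\paragraph{Step 1: the confidence bounds are value functions}
Suppose that $\cE$ holds, fix $t$, and let $\pi:=\pi^{t+1}$. Define the rewards
\[
\overline r(x):=\overline Q^t(x)-p(x)^\top\overline V^t_{h+1},
\qquad
\underline r(x):=\underline Q^t(x)-p(x)^\top\underline V^t_{h+1}.
\]
We claim that
\begin{equation}\label{eq:rewards}
r-2b^t\le\underline r\le r\le\overline r\le r+2b^t.
\end{equation}
Indeed, let $q:=r(x)+p(x)^\top\overline V^t_{h+1}$. On $\cE$, the second argument of the minimum defining $\overline Q^t(x)$ lies in $[q,q+2b^t(x)]$. So does the minimum itself, because $q\le H-h+1$. In the same way, $\underline Q^t(x)$ lies in $[q'-2b^t(x),q']$, where $q':=r(x)+p(x)^\top\underline V^t_{h+1}\ge0$.

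By definition, $\overline Q^t$ and $\underline Q^t$ satisfy \eqref{eq:bellman} with $f=\overline r$ and $f=\underline r$ respectively. Bellman's principle and \eqref{eq:rewards} therefore give
\begin{equation}\label{eq:chain}
V^\pi[\underline r]\ \le\ \underline V^t=V^{\widehat\pi^t}[\underline r]\ \le\ V^{\widehat\pi^t}\ \le\ V^\star\ \le\ \overline V^t=V^\pi[\overline r].
\end{equation}
In particular $V^\star-V^{\widehat\pi^t}\le\overline V^t-\underline V^t$, so on $\cE$ the output is $\varepsilon$-optimal whenever the algorithm stops. Moreover, the two ends of \eqref{eq:chain} differ by at most $V^\pi[4b^t]$, and $V^\pi$ also lies between them. Hence
\begin{equation}\label{eq:width}
\max\big\{V^\star-V^\pi,\ \overline V^t-\underline V^t\big\}\le V^\pi[4b^t].
\end{equation}

\paragraph{Step 2: quotas that force stopping}
Consider the normalized bonus $\rho^t(x):=4Hb^t(x)/g(x)$, and let $\rho^t_h$ be its maximum over the stage-$h$ triplets reached by $\pi^{t+1}$.

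\begin{lemma}\label{lem:stop}
On $\cE$, if $\sum_{h=1}^H\rho^t_h<H$, then $\tau\le t$.
\end{lemma}
\begin{proof}
Let $\pi:=\pi^{t+1}$ and $G:=\max\{\Gamma(\pi),\varepsilon\}$. Every stage-$h$ triplet $x$ reached by $\pi$ has $g(x)\le G$, by definition of the gap, and so $4b^t(x)\le G\rho_h^t/H$. When $\pi$ is started from a pair $(s,\ell)$ that it reaches, it visits only triplets that it reaches. At every such pair,
\[
V_\ell^\pi[4b^t](s)\le\frac GH\sum_{h=\ell}^H\rho_h^t<G.
\]
By \eqref{eq:width}, both $\Gamma(\pi)<G$ and $\overline V_1^t(s_1)-\underline V_1^t(s_1)<G$. The first inequality forces $G=\varepsilon$, and the second then gives the stopping condition.
\end{proof}

Define the \emph{quota} of $x\in\cX$ as
\[
m(x):=\kappa(x)\big(10L+8S\log(8S\kappa(x))\big),
\qquad\text{where }\kappa(x):=16H^4/g(x)^2.
\]
Since $g(x)\le H$, we have $m(x)\ge160H^2L$. Writing $n=n^t(x)$ and $\kappa=\kappa(x)$,
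\begin{equation}\label{eq:rho}
\rho^t(x)^2\le\kappa\min\Big\{\frac{\beta(n)}n,1\Big\}\le\kappa\,\frac{\beta(n)+1}{n+1}\le\frac12+\frac{m(x)}{2(n+1)}.
\end{equation}
The last step uses \eqref{eq:beta} and the tangent bound $\log(ey)\le\log z+y/z$, with $y=n+1$ and $z=8S\kappa$. Call $x$ \emph{known} at time $t$ if $n^t(x)+1>m(x)$. A known triplet has $\rho^t(x)<1$, so Lemma~\ref{lem:stop} gives:
\begin{equation}\label{eq:known}
\text{on $\cE$, if all triplets reached by $\pi^{t+1}$ are known at time $t$, then $\tau\le t$.}
\end{equation}

\paragraph{Step 3: one weighted count}
It remains to see that unknown triplets cannot stay within reach for long. We use the fact that a budget $B$, spent at an expected rate of at least one, lasts $O(B)$ rounds.

\begin{lemma}\label{lem:drift}
Let $B,D>0$ be constants, and let $Y_1,Y_2,\ldots\in[0,D]$ be adapted to $(\cF_t)$ with $\sum_tY_t\le B$ almost surely. Then $\sigma:=\inf\{t\ge0:\bE[Y_{t+1}\mid\cF_t]<1\}$ satisfies $\bP(\sigma>3B)\le e^{-B/(2D)}$.
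\end{lemma}

Charge $1/p^{\min}(x)$ for the $k$-th visit to $x$ if $k\le m(x)$, and nothing for later visits. Let $Y_t$ be the total charge in episode $t$. An episode visits $H$ triplets, so
\[
Y_t\le D:=\frac H{p_{\min}},
\qquad
\sum_tY_t\le B:=\sum_{x\in\cX}\frac{m(x)}{p^{\min}(x)},
\qquad
\bE[Y_{t+1}\mid\cF_t]=\sum_{\substack{x\in\cX\text{ unknown}\\ \text{at time }t}}\frac{p^{\pi^{t+1}}(x)}{p^{\min}(x)}.
\]
Every non-zero term of the last sum is at least one. At time $t=\sigma$, the policy $\pi^{t+1}$ therefore reaches only known triplets, and \eqref{eq:known} shows that $\tau\le\sigma$ on $\cE$.

Keeping in $B$ only a triplet that attains $p_{\min}$ gives $B/D\ge160HL$. By Lemma~\ref{lem:drift}, $\bP(\sigma>3B)\le e^{-L}\le\delta/3$. Together with Lemma~\ref{lem:good} and Step~1, this shows that with probability at least $1-\delta$ we have $\tau\le3B$ and the output is $\varepsilon$-optimal. Finally, $3B$ is exactly the right-hand side of \eqref{eq:main}.\hfill$\blacksquare$

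\section{On the Dependence on the Horizon}

The proof of Theorem~\ref{th:main} is complete, and this section records a by-product. \citet{TAK23} suggest that Bernstein bonuses should lower the factor $H^4$ in \eqref{eq:original} to $H^3$. This improvement already holds for the algorithm of Section~\ref{sec:algo}.

\begin{theorem}\label{th:horizon}
Theorem~\ref{th:main} remains true when the factor $H^4$ in front of the sum in \eqref{eq:main} is replaced by $16H^3$.
\end{theorem}

The reason is that \eqref{eq:known} uses only part of Lemma~\ref{lem:stop}. Before stopping, the \emph{average} of the $\rho_h^t$ over the stages is at least one, and not only their maximum. So either many stages contain an uncertain triplet, or a few stages contain a very uncertain one. Charging each visit according to its uncertainty takes advantage of both cases. The proof, in Appendix~\ref{app:horizon}, changes only the charges of Step~3. It discards small bonuses in the manner of the clipping technique of \citet{SJ19}.

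\section{Discussion}

The instance-dependent bound for BPI-UCRL follows from a classical argument with known and unknown triplets, once the quotas depend on the gaps and the visits are weighted by $1/p^{\min}$. Both exist only in the analysis, so the algorithm needs no knowledge of the instance.

The proof also isolates the role of each quantity. The conditional return gap enters through the inequality $\widetilde\Delta(x)\le\Gamma(\pi)$, and the minimal visitation probability through $p^\pi(x)\ge p^{\min}(x)$, in both cases for a played policy $\pi$ that reaches $x$. We do not improve the dependence on $p^{\min}$, which \citet{TAK23} conjecture to be unavoidable for optimistic sampling rules in the worst case. We also leave open whether the factor $H^3$ is tight for this algorithm.

\appendix

\section{Proofs of Section~\ref{sec:analysis}}\label{app:analysis}

\subsection{Proof of Lemma~\ref{lem:good}}\label{app:good}

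The inequality of \citet{Hoeffding63} states that the average of $n$ i.i.d.\ variables in $[0,c]$ deviates from its mean by more than $cu$ with probability at most $2e^{-2nu^2}$.

Draw in advance, independently for each $x$, an i.i.d.\ sequence of pairs $(R_k,s'_k)$ of a reward and a next state, and reveal the $k$-th pair at the $k$-th visit to $x$. This leaves the law of the interaction unchanged. The inequality defining $\cE$ is trivial when $b^t(x)=H-h+1$. Otherwise, with $n=n^t(x)\ge1$, it says that the average of the first $n$ variables $R_k+v(s_k')\in[0,H-h+1]$ is within $(H-h+1)\sqrt{\beta(n)/n}$ of its mean. The absolute deviation is convex in $v$, so it suffices to consider the at most $2^S$ vertices of the cube. By a union bound over triplets, vertices and $n$, and by \eqref{eq:beta},
\[
\bP(\cE^c)\le SAH\,2^S\sum_{n\ge1}2e^{-2\beta(n)}
\le2SAHe^{-2L}\cdot\frac{2^S}{e^{2(S-1)}}\cdot\sum_{n\ge1}\frac1{(1+n)^2}
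\le2SAHe^{-L}=\frac{2\delta}3.
\]
\hfill$\blacksquare$

\paragraph{The case $S=1$}
With $\beta^p:=L$, the upper bound in \eqref{eq:beta} holds as before, and the lower bound was used only in the last display. In its place, we have $2\beta(n)\ge(\sqrt u+2\sqrt L)^2\ge L+u+4\sqrt u$ with $u=\log(1+n)$. Comparison with an integral gives $\sum_{n\ge1}e^{-2\beta(n)}\le e^{-L}\int_0^\infty e^{-4\sqrt u}\,du=e^{-L}/8$, so $\bP(\cE^c)\le\delta/6$.

\subsection{Proof of Lemma~\ref{lem:drift}}

We have $e^{-y}\le1-y/2$ for $y\in[0,1]$. Hence, on the event $\{\sigma>t\}\in\cF_t$,
\[
\bE\big[e^{-Y_{t+1}/D}\mid\cF_t\big]\le1-\frac1{2D}\le e^{-1/(2D)}.
\]
The variables $M_t:=\ind{\sigma\ge t}\,e^{-(Y_1+\dots+Y_t)/D}$ therefore satisfy $M_0=1$ and $\bE[M_{t+1}]\le e^{-1/(2D)}\bE[M_t]$. It follows that $e^{-B/D}\,\bP(\sigma\ge T)\le\bE[M_T]\le e^{-T/(2D)}$ for every integer $T\ge0$. Take $T=\lfloor3B\rfloor+1$.\hfill$\blacksquare$

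\section{Proof of Theorem~\ref{th:horizon}}\label{app:horizon}

Keep $m$, $B$ and $D$ as in the proof of Theorem~\ref{th:main}. Now charge $w(x,k)/(Hp^{\min}(x))$ for the $k$-th visit to $x$, where
\[
w(x,k):=\min\Big\{H,\sqrt{8m(x)/k}\Big\}\,\ind{k\le8m(x)}.
\]
The charge $Y_t$ of an episode is still at most $D$. Since $\sum_{1\le k\le y}k^{-1/2}\le2\sqrt y$, we have $\sum_kw(x,k)\le16m(x)$, so the total charge is at most $B':=16B/H$. As $B'/D\ge2L$, Lemma~\ref{lem:drift} gives $\bP(\sigma>3B')\le\delta/3$ for the corresponding time $\sigma$. It remains to check that $\tau\le\sigma$ on $\cE$.

Let $t=\sigma<\infty$. For each $h$, let $x_h$ be a stage-$h$ triplet reached by $\pi^{t+1}$ that attains $\rho_h^t$, and set $k_h:=n^t(x_h)+1$ and $w_h:=w(x_h,k_h)$. Each $x_h$ is visited with probability at least $p^{\min}(x_h)$, so
\[
\frac1H\sum_{h=1}^Hw_h\le\bE[Y_{t+1}\mid\cF_t]<1.
\]
In particular, every $w_h$ is smaller than $H$. If $k_h\le8m(x_h)$, this means that $w_h=\sqrt{8m(x_h)/k_h}$, and \eqref{eq:rho} gives $\rho_h^t\le1/\sqrt2+w_h/4$. If $k_h>8m(x_h)$, then \eqref{eq:rho} gives $\rho^t_h\le3/4$. In both cases $\rho_h^t\le(3+w_h)/4$. Thus $\sum_h\rho_h^t<H$, and Lemma~\ref{lem:stop} yields $\tau\le\sigma$. With probability at least $1-\delta$, the output is therefore $\varepsilon$-optimal and $\tau\le3B'=(16/H)\cdot3B$.\hfill$\blacksquare$

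\end{document}
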